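# Adaptive Modified RISE Control for Quadrotors: Short Proofs of Semi-Global Asymptotic Tracking

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper gives a short proof of the semi-global tracking theorem of Johnston, Arrafi, Kidambi, and Tiwari for the adaptive modified RISE (AM-RISE) quadrotor controller. The proof treats their two-loop error system under their gain conditions and covers their region of convergence. It needs no auxiliary integral functions, uniform continuity argument, or invariance theorem. Their error system omits one actuator term, so a second proof is given with that term restored, for nonnegative initial adaptive gains and actuator uncertainty whose induced infinity norm is uniformly below one. This proof has its own gain condition and replaces the quadratic Lyapunov analysis by a scalar maximum principle. In both results, the bound on the control input requires a bounded disturbance and a boundedly invertible input matrix, which the original proof uses without stating. Analytical examples show why restrictions of this kind are unavoidable.

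## I. INTRODUCTION

Quadrotors must follow reference trajectories in spite of drag, gyroscopic torques, external disturbances, and imperfectly known actuators. The robust integral of the sign of the error (RISE) method [2] rejects smooth disturbances with a continuous input. The authors in [1] propose an adaptive modification for the position and attitude loops of a quadrotor. Their main result, [1, Theorem 1], asserts semi-global asymptotic tracking with bounded closed-loop signals.

The proof in [1] follows the RISE template of [2]. Auxiliary integral functions are added to a Lyapunov function, uniform continuity is obtained by bounding each signal in turn, and an invariance-like theorem is invoked. The lemmas and nonsmooth theory supporting this template are developed in [3], [4], and an adaptive signum gain is treated in [5]. The exponential results in [6], [7] also rely on specially constructed auxiliary functions.

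This machinery is unnecessary for AM-RISE. The signum in [1] acts on the last filtered error, whereas in classical RISE it acts on the preceding one. The controller is therefore an adaptive sliding mode law for the *rate* of the input. The closest earlier analysis is that of such laws in [8], [9], from which the quadratic function in the first proof is taken. Deducing integrability of an error from boundedness of a monotone gain is a standard idea in high-gain adaptive control [10]. Diagonal dominance is a classical tool in sliding mode control [11], and the elementary convergence test ending the second proof is of the type surveyed in [12].

The contributions are as follows:

1) The theorem of [1] is proved for its own error system and gain conditions from one differential inequality (Theorem 1). Convergence follows because the squared error is determined by bounded monotone functions. No bound on the derivative of the error is needed, so the step through Barbalat's lemma, customary in both RISE and adaptive sliding mode analyses, disappears.
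2) The same semi-global conclusion is proved with the omitted actuator term restored, for uncertainty of induced infinity norm uniformly below one and nonnegative initial adaptive gains (Theorem 2). The proof follows the channel with the largest feedback magnitude. It needs no ideal value of the adaptive gain and no splitting of the uncertainty. To our knowledge, this argument has not been given before for this controller.

The two proofs are independent, and neither uses a result of [1]. Both bound the input under Assumption 4, which is implicit in [1].

Section II recalls the model, and Section III derives the error system. Section IV contains the proofs. Section V gives examples concerning the hypotheses, and Section VI concludes.

## II. MATHEMATICAL MODEL

Each loop of the uncertain quadrotor model [1, (9)] is analyzed there in the form

$$\ddot q=f(\dot q,t)+(I+\Delta(t))u+d(t),\qquad q,u\in\mathbb R^3, \tag{1}$$

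where $I$ is the identity matrix. The tuple $(q,u,f,\Delta,d)$ stands for $(P,F_V,f_1,\Delta_V,d_V)$ in the position loop and for $(\Theta,\tau_\Omega,f_2,\Delta_\Omega,d_\Omega)$ in the attitude loop.

The modeling conventions of [1] are retained. The force $F_V$ is a free input, attitude rates are identified with angular velocities, and the references and lumped uncertainties are regarded as given functions of time. It therefore suffices to treat one loop and apply the result twice.

Throughout, $f(v,t)$ is continuously differentiable. On each ball in $v$, the functions $f$, $\partial_vf$, and $\partial_tf$ are bounded and Lipschitz in $v$, uniformly in $t$. This holds for the affine and quadratic terms in [1], where $f$ is treated as a function of velocity alone.

The Euclidean, maximum, and induced infinity norms are denoted by $\|\cdot\|$, $\|\cdot\|_\infty$, and $\|\cdot\|_{i\infty}$.

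## III. CONTROL MODEL

The objective is to achieve $q-q_d\to0$ for a reference $q_d$, with all closed-loop signals bounded.

*Assumption 1:* The reference $q_d$ is $C^3$, and it is bounded together with its first three derivatives.

*Assumption 2:* The disturbance $d$ is $C^1$, and $\dot d$ is bounded.

*Assumption 3:* The matrix $\Delta$ is $C^1$, and $\|\dot\Delta(t)\|_{i\infty}\le\delta$.

*Assumption 4:* The functions $d$ and $(I+\Delta)^{-1}$ are defined and bounded for $t\ge0$.

Assumptions 1–3 are those used in [1], without the requirement $\delta<1$. Assumption 4 is used tacitly there when the input is bounded by solving (1) for $u$.

### A. OPEN-LOOP ERROR SYSTEM

For gains $k_1,k_2>0$, let $\xi_1=q-q_d$ and define $\xi_2$ and $\eta$ by

$$\dot\xi_1=\xi_2-k_1\xi_1,\qquad \dot\xi_2=\eta-k_2\xi_2. \tag{2}$$

Write $\mu=[\xi_1^T\ \xi_2^T\ \eta^T]^T$. Both $\dot\xi_1$ and $\ddot\xi_1$ are linear functions of $\mu$. Differentiating (1) gives

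$$\dot\eta=N(\mu,t)+\dot\Delta u+B\dot u, \tag{3}$$

where $B=I+\Delta$ and

$$N=(\partial_vf)\ddot q+\partial_tf+\dot d-\dddot q_d+(k_1+k_2)\ddot\xi_1+k_1k_2\dot\xi_1, \tag{4}$$

evaluated at $\dot q=\dot q_d+\dot\xi_1$ and $\ddot q=\ddot q_d+\ddot\xi_1$.

We call (3) with $B=I+\Delta$ the *exact model*. The equations analyzed in [1, (18), (27)] omit $\Delta\dot u$. They are (3) with $B=I$, which we call the *reduced model*.

By (4) and Assumptions 1 and 2, $N$ is bounded and Lipschitz in $\mu$ on each ball, uniformly in $t$. Hence

$$N=\tilde\Gamma+\Gamma_d(t)-\xi_2,\qquad \|\tilde\Gamma\|\le\rho(\|\mu\|)\|\mu\|, \tag{5}$$

with $\Gamma_d$ bounded and $\rho$ positive, continuous, and nondecreasing. Indeed, take $\Gamma_d=N(0,t)$, and let $\rho(a)$ be at least one plus the Lipschitz constant of $N$ on the ball of radius $a$. Theorem 1 holds for any splitting of the form (5), including the one postulated in [1, (21), (22), (31), (32)].

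### B. CLOSED-LOOP ERROR SYSTEM

The AM-RISE law [1, (34), (35), (37), (38)], written componentwise for $i=1,2,3$, is

$$\dot u_i=-\big(\alpha_u\|u\|+\hat\lambda_i\big)s_i-(\alpha+1)\eta_i, \tag{6}$$

$$\dot{\hat\lambda}_i=\beta|\eta_i|, \tag{7}$$

where $\alpha_u,\alpha,\beta>0$. Here $s_i=\operatorname{sgn}\eta_i$ if $\eta_i\neq0$, and $s_i\in[-1,1]$ otherwise.

A *solution* is a locally absolutely continuous function $(\mu,u,\hat\lambda)$ satisfying (2), (3), (6), and (7) almost everywhere. This includes every Filippov solution. The right-hand side of this differential inclusion is upper semicontinuous with nonempty compact convex values. For such inclusions, local solutions exist, and a solution that is bounded on a finite interval can be extended [13, §7].

For the exact model, the initial data are taken to satisfy (1). Then (1) holds at all times, since (3) is its derivative.

## IV. STABILITY ANALYSIS

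Both proofs use the following observation.

*Lemma 1:* In either model, under Assumptions 1–3, a maximal solution along which $\mu$ and $\hat\lambda$ are bounded exists on $[0,\infty)$, and $q,\dot q,\ddot q$ are bounded. If also (1) and Assumption 4 hold and $B$ is bounded, then $u,\dot u,\dot\mu$ are bounded.

*Proof:* By (6), $\|\dot u\|\le C(1+\|u\|)$ for a constant $C$, so $u$ cannot escape in finite time. Assumption 1 and (2) bound $q,\dot q,\ddot q$. Under the further hypotheses, $u=(I+\Delta)^{-1}(\ddot q-f-d)$ is bounded. Then (6) bounds $\dot u$, and (2) and (3) bound $\dot\mu$. ∎

### A. THE TRACKING THEOREM

*Condition 1 (Comparison Gain):* Let $\lambda\in\mathbb R^3$ be any constant vector with $\lambda_i\ge\sup_t|\Gamma_{d,i}(t)|$. This vector appears only in the analysis.

*Definition 1:* Let

$$W=\|\mu\|^2+\beta^{-1}\|\hat\lambda-\lambda\|^2,\qquad r=\sqrt{W(0)}. \tag{8}$$

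*Condition 2 (Control Gain):* With $c=\min\{k_1-\tfrac12,\,k_2-\tfrac12,\,1\}$,

$$c>0,\qquad \alpha_u\ge\delta,\qquad \alpha>\frac{\rho^2(r)}{4c}. \tag{9}$$

These are the inequalities [1, (45)–(47)], required only at the radius $r$.

*Theorem 1:* Consider the reduced model under Assumptions 1–3 and Conditions 1 and 2. Every maximal solution exists on $[0,\infty)$, $\|\mu(t)\|\le r$, $\hat\lambda(t)$ has a finite limit, and

$$\|\mu(t)\|\to0\quad\text{as}\quad t\to\infty.$$

If (1) and Assumption 4 also hold, all closed-loop signals are bounded. The result is semi-global: the last inequality in (9) holds on any prescribed bounded set of initial data once $\alpha$ is large enough.

*Proof:* Since $|(\dot\Delta u)_i|\le\alpha_u\|u\|$ and $\eta_is_i=|\eta_i|$, (6) and Condition 1 give

$$\eta^T(\Gamma_d+\dot\Delta u+\dot u)\le-(\alpha+1)\|\eta\|^2-\sum_i(\hat\lambda_i-\lambda_i)|\eta_i|.$$

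By (7), the sum is the derivative of $\|\hat\lambda-\lambda\|^2/(2\beta)$. Thus (2), (3), and (5) yield, almost everywhere,

$$\begin{aligned}
\tfrac12\dot W&\le \xi_1^T\xi_2-k_1\|\xi_1\|^2-k_2\|\xi_2\|^2-(\alpha+1)\|\eta\|^2+\eta^T\tilde\Gamma\\
&\le-c\|\mu\|^2-\alpha\|\eta\|^2+\rho(\|\mu\|)\|\mu\|\|\eta\|\\
&\le-\Big(c-\frac{\rho^2(\|\mu\|)}{4\alpha}\Big)\|\mu\|^2.
\end{aligned} \tag{10}$$

Choose $\bar r>r$ with $\gamma=c-\rho^2(\bar r)/(4\alpha)>0$. As long as $\|\mu\|\le\bar r$, we have $\dot W\le-2\gamma\|\mu\|^2$, and so $\|\mu\|^2\le W\le r^2$. Hence $\|\mu\|$ never reaches $\bar r$, and these inequalities hold throughout. Lemma 1 gives global existence and the boundedness claims.

The functions $W$ and $\hat\lambda_i$ are bounded and monotone, so they converge. By (8), $\|\mu\|^2$ converges too. Its limit is zero because $\int_0^\infty\|\mu\|^2dt\le r^2/(2\gamma)$. Finally, $r$ and $\rho$ do not depend on $\alpha$, which gives the semi-global claim. ∎

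*Remark 1 (Region of Convergence):* Let $V$ be the Lyapunov function [1, (51)], and let $r_*=\rho^{-1}(2\sqrt{c_1c_2})$ be the radius in [1, (62)], where $c_1\le c$ and $c_2\le\alpha$. We read [1, (40)] as a lower bound on a constant $\lambda$ in terms of the suprema of $|\Gamma_d|$ and $|\dot\Gamma_d|$. This implies Condition 1. We read [1, (63)] with the upper bound $U_2$ of $V$ in place of $U$, as the theorem invoked there requires.

The initial data admitted in [1] then satisfy $2V(0)\le r_*^2$ and $\|\mu(0)\|<r_*$. The additional terms of $V$ are nonnegative at $t=0$, so $r^2\le2V(0)$ in each loop. If $r<r_*$, the last inequality in (9) holds. If $r=r_*$, then (10) shows that either $\mu\equiv0$, or $W$ falls below $r_*^2$ before $\|\mu\|$ reaches $r_*$, after which Theorem 1 applies. The whole region is therefore covered, and no bound on $\dot\Gamma_d$ is used.

*Remark 2 (Diagonal Uncertainty):* The input bound in Theorem 1, like that in [1], combines (1) with the reduced model. These are simultaneously exact only when $\Delta\dot u=0$. However, the proof also applies to the exact model if $\hat\lambda_i(0)\ge0$ and $B$ is bounded and diagonal with entries at least $b>0$.

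In that case $\eta_i\dot u_i\le0$ for each $i$, so $\eta^TB\dot u\le\eta^T(b\dot u)$. The rate $b\dot u$ is given by (6) and (7) with $\alpha_u$, $\alpha+1$, $\hat\lambda$, and $\beta$ multiplied by $b$. Theorem 1 therefore holds with the same substitution in (8) and (9).

### B. COUPLED ACTUATOR UNCERTAINTY

If $\Delta$ is not diagonal, a large adaptive gain in one channel disturbs the others, and the cancellation leading to (10) is lost. Nevertheless, the channel with the largest feedback magnitude still dominates the coupling.

Put $K=\alpha+1$. Choose $R>0$ so that $\mu(0)$ lies in the interior of the box

$$\mathcal B=\{\mu:\ k_1k_2\|\xi_1\|_\infty\le R,\ \ k_2\|\xi_2\|_\infty\le R,\ \ \|\eta\|_\infty\le R\}.$$

Let $L$ bound $\|N(\mu,t)\|_\infty$ for $\mu\in\mathcal B$ and $t\ge0$. Neither $R$ nor $L$ depends on $K$.

*Condition 3 (Exact Model):* For some $b\in(0,1]$, $\|\Delta(t)\|_{i\infty}\le1-b$ for all $t$, and

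$$b\alpha_u\ge\delta,\qquad bK>\frac LR+\frac\beta K,\qquad 0\le\hat\lambda_i(0)<K\big(R-|\eta_i(0)|\big). \tag{11}$$

*Theorem 2:* Consider the exact model with any $k_1,k_2,\beta>0$, under Assumptions 1–4 and Condition 3. Every maximal solution exists on $[0,\infty)$, all closed-loop signals are bounded, and $\|\mu(t)\|\to0$. If $b\alpha_u\ge\delta$, then (11) holds on any prescribed bounded set of initial data with $\hat\lambda_i(0)\ge0$ once $\alpha$ is large enough.

*Proof:* Let

$$g_i=\hat\lambda_i+K|\eta_i|,\qquad G=\max_ig_i,$$

so that $\dot u_i=-(\alpha_u\|u\|+g_i)s_i$. By (7) and (11), $\hat\lambda_i\ge0$ and $G(0)<KR$. Suppose that $G$ first reaches $KR$ at a time $T$.

On $[0,T]$ we have $\|\eta\|_\infty\le R$. The stable scalar filters (2) then keep $\mu$ in $\mathcal B$, so $\|N\|_\infty\le L$.

The function $G$ is absolutely continuous on $[0,T]$. For almost every $t$, $\dot G=\dot g_i$ for any maximizing index $i$, since $G-g_i$ has a minimum at $t$. If $\eta_i(t)=0$, then $|\eta_i|$ also has a minimum at $t$, and (7) gives $\dot g_i=0$. Otherwise $\|\dot u\|_\infty=|\dot u_i|=\alpha_u\|u\|+G$, and (3) gives

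$$s_i\dot\eta_i\le L+\delta\|u\|-|\dot u_i|+(1-b)\|\dot u\|_\infty\le L-bG.$$

Therefore, almost everywhere on $[0,T]$,

$$\dot G\le\max\{0,\ \beta R+K(L-bG)\}. \tag{12}$$

By (11), the right-hand side vanishes when $G$ is near $KR$. Thus $G$ is nonincreasing just before $T$, a contradiction. Hence $G<KR$ throughout. This bounds both $\mu$ and $\hat\lambda$, and Lemma 1 applies.

By (7), $\int_0^\infty|\eta_i|\,dt\le KR/\beta$. Since $\dot\eta_i$ is bounded, $\eta_i^2$ has an integrable derivative and so has a limit. That limit is zero because $\eta_i$ is integrable. The filters (2) then give $\xi_2\to0$ and $\xi_1\to0$. For the last claim, fix $R$ for the given set of initial data and increase $K$. ∎

## V. ANALYTICAL EXAMPLES

The following examples show that three literal readings of [1, Theorem 1] are false, and so explain the formulation used above. In each, $f=0$, $q_d=0$, and Assumptions 1–3 hold.

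*Example 1 (Actuator Uncertainty):* For the plant (1), a bound on $\dot\Delta$ alone is insufficient. Take $d=0$ and $\Delta=-2I$, so that $\dddot q=-\dot u$. Let $\hat\lambda_i(0)\ge0$, and let all components of $q,\dot q,\ddot q$ be positive at $t=0$. While they remain positive, so are those of

$$\eta=\ddot q+(k_1+k_2)\dot q+k_1k_2q,$$

and (6) gives $\dddot q_i>0$. They therefore stay positive, and $q$ cannot tend to zero for any choice of gains. Moreover, $\Delta=-I$ removes the input altogether, so Theorem 2 cannot be extended to all $\Delta$ of norm one.

*Example 2 (Input Bound):* Take $\Delta=0$ and $d(t)=tv$ with $v\ne0$. The two models coincide, and Theorem 1 gives $\mu\to0$ for suitable gains. Then $u=\ddot q-tv$ is unbounded. Thus the input bound fails if only $\dot d$ is assumed bounded.

*Example 3 (Finite Time):* The statement [1, (48)] mentions a finite time $t_n$, while its proof concludes with the limit [1, (64)]. Only the asymptotic reading is valid. Take $\Delta=0$, $d=0$, $v\neq0$, and constants $\hat\lambda_i\ge k_1^3|v_i|$. Then $q=e^{-k_1t}v$ and $u=k_1^2q$ form a solution with $\xi_2=\eta=0$ and suitable $s_i\in[-1,1]$. For every $\alpha$, its tracking error never vanishes.

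## VI. CONCLUSION

For the error system of [1], semi-global asymptotic tracking under the original gain conditions follows from one differential inequality and the convergence of bounded monotone functions. With the omitted actuator term restored, a scalar maximum principle gives the same conclusion under Assumptions 1–4 and Condition 3. Both results concern the two-loop model of [1], in which the attitude reference and the lumped disturbances are assumed to have bounded derivatives. Deriving those bounds from the coupled, underactuated vehicle dynamics is a separate problem that is not addressed here.
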